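# Unlabeled Data Safely Improve Every Consistent Linear Classifier Unless the Loss Is a Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a semi-supervised learner safe if, under every distribution, its expected test loss is at most that of a given supervised learner. We determine for which strictly convex analytic margin losses unlabeled data can safely improve *every* consistent supervised linear classifier, once the sample is large enough. This is possible exactly when the loss is not a rescaled negative log-likelihood. It is therefore possible for the quadratic and exponential losses and impossible for the logistic and probit losses. For discrete features, a projection onto the convex set of safe learning rules gains, on average, the entire first-order gap between the supervised and semi-supervised efficiency bounds. It is exactly safe at every sample size and assumes nothing of the supervised learner beyond consistency. The characterization also holds for bounded continuous features, for uniformly consistent learners.

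## 1. Introduction

We study when unlabeled data can improve a linear classifier without any danger of making it worse. We are given $n$ labeled objects $(x,y)\in\mathbb R^d\times\{-1,+1\}$ and $m$ unlabeled objects, drawn independently from one distribution. A classifier $w$ is judged by its surrogate loss $\varphi(yx^\top w)$ on a new object.

Krijthe and Loog (2016) showed that a projection of the least squares classifier onto a set determined by the unlabeled data never increases the quadratic loss on the labeled and unlabeled training objects. No assumption linking features to labels is needed. Their guarantee concerns the training objects, one loss and one supervised learner. The last restriction matters most for the underlying question, because an improvement over one learner may only repair a defect of that learner. To show that discarding unlabeled data is itself a mistake, one has to improve on every reasonable learner that discards them.

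We show that whether this can be done depends on a single identity. Call $\varphi$ a *likelihood loss* if, for some $\beta>0$,

$$e^{-\beta\varphi(t)}+e^{-\beta\varphi(-t)}\quad\text{does not depend on }t. \tag{1}$$

Up to scale and an additive constant, such a loss is the negative log-probability of the label under a model for $y$ given $x$.

If (1) fails, every consistent supervised learner can be safely and strictly improved in expected test loss. For discrete features the average gain is as large as efficiency theory allows even for methods that are not safe (Theorem 1). For continuous features we prove strict improvement of every uniformly consistent learner (Theorem 2). If (1) holds, there is a uniformly consistent supervised learner that no number of unlabeled objects can safely improve (Theorem 3).

Section 2 reviews earlier work and states our assumptions. Section 3 defines the estimator, and Section 4 contains the theorems and their proofs. Section 5 compares them with other approaches. Sections 6 and 7 discuss limitations and conclude.

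## 2. Prior Work and Assumptions

Seeger (2001) observed that unlabeled data do not change the posterior of a conditional model whose parameters are a priori independent of the feature distribution. Worst-case analyses are also largely negative (Ben-David et al., 2008; Göpfert et al., 2019). Dughmi and Pour (2026) obtain positive results when the benchmark is a certifiable error rate for each feature distribution. These criteria do not ask whether one learner beats another under every distribution.

Exact comparisons on the training objects were given by Loog (2016) for generative models and by Krijthe and Loog (2016) for least squares. Krijthe and Loog (2018) proved that, for decreasing margin losses, the empirical risk minimizer cannot be improved simultaneously for all labelings of the unlabeled objects. They suggested comparison in expectation as a less strict criterion, and that is the criterion used here.

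A separate literature reduces the asymptotic variance of regular estimators in misspecified models (Sokolovska et al., 2008; Chakrabortty and Cai, 2018; Azriel et al., 2022). Xu et al. (2025) derive the general efficiency bound and improve regular, asymptotically linear supervised estimators. Safety there is asymptotic, and such methods can lose to their baseline at a finite sample size (Mani et al., 2025). We know of no earlier exact guarantee that covers arbitrary consistent baselines, and of no characterization of the losses that allow one.

**Loss.** Throughout, $\varphi:\mathbb R\to\mathbb R$ is real analytic, with $\varphi''>0$ and $\varphi'(0)<0$. Classifiers lie in a closed ball $W\subset\mathbb R^d$ around the origin, of any positive radius, and $d\ge2$. For a finite measure $Q$ on labeled objects, put

$$L(w,Q)=\int\varphi(yx^\top w)\,dQ,\qquad \operatorname{reg}(w,Q)=L(w,Q)-\min_{w'\in W}L(w',Q).$$

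When the features of $Q$ span $\mathbb R^d$, the minimizer $w^*(Q)$ is unique. It does not change if $Q$ is rescaled.

**Features.** We consider two kinds of feature space $\mathcal X$.

- *Discrete:* $\mathcal X=\{x_1,\dots,x_K\}$ with $K>d$, and for any two points there are $d-1$ others that complete each of them to a basis. Examples are points in general position, and $\{1\}\times\{0,1\}^{d-1}$ for $d\ge3$.
- *Continuous:* $\mathcal X=\{1\}\times\mathcal D$, where $\mathcal D\subset\mathbb R^{d-1}$ is compact with nonempty interior.

**Learners.** All learners return an element of $W$ and may be randomized. A supervised learner $w_{\rm sup}$ is *consistent* if $\mathbb E_P\operatorname{reg}(w_{\rm sup},P)\to0$ for each distribution $P$. It is *uniformly consistent* if

$$\sup_P\ \Pr\nolimits_P\big(\operatorname{reg}(w_{\rm sup},P)>\epsilon\big)=o(n^{-c})\quad\text{for all }\epsilon,c>0.$$

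Hoeffding's inequality on a finite net of $W$ shows that a learner is uniformly consistent whenever its regret on the empirical distribution tends to zero uniformly over samples.

The *gain* of a semi-supervised learner $\delta$ is

$$G(\delta,P)=\mathbb E_P\big[L(w_{\rm sup},P)-L(\delta,P)\big].$$

We call $\delta$ *safe* if $G(\delta,P)\ge0$ for every distribution $P$ on $\mathcal X\times\{\pm1\}$.

## 3. Projection Method

The method is a projection onto a convex set whose elements are entire learning rules. In this section, and in Sections 4.1–4.3, the features are discrete.

### 3.1 Supervised Solution

Let $\mathcal P$ be the simplex of distributions on the $2K$ pairs $(x_j,y)$. Call $P\in\mathcal P$ *positive* if it charges every pair. Write $p_j=P(x_j)$ and $\eta_j=P(y=1\mid x_j)$.

The data reduce to $\omega=(s,u)$, where $s(j,y)$ counts labeled objects and $u_j$ counts unlabeled ones. Let $\Omega$ be the finite set of possible data. With pooled counts $k_j=s(j,+)+s(j,-)+u_j$, we have

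$$\Pr\nolimits_P(\omega)=c(\omega)\,p^k\eta^s,\qquad p^k=\prod_jp_j^{k_j},\quad \eta^s=\prod_j\eta_j^{s(j,+)}(1-\eta_j)^{s(j,-)}, \tag{2}$$

where $c(\omega)$ is a product of two multinomial coefficients.

The conditional mean of $w_{\rm sup}$ given $s$ does not depend on $P$. By Jensen's inequality its expected loss is no larger, so it is consistent and it suffices to improve on it. We therefore take $w_{\rm sup}$ to be a function of $s$.

### 3.2 Constraint Set

Let

$$\Theta=\{\delta:\Omega\to W\ \mid\ G(\delta,P)\ge0\text{ for all }P\in\mathcal P\}.$$

The gain is concave and continuous in $\delta$. Hence $\Theta$ is convex and compact, and it contains $w_{\rm sup}$. The difficulty is to show that it contains anything else.

### 3.3 Choice of Metric

Choose a measure $\mu$ on $\mathcal P$ that specifies where gain is wanted. Safety does not depend on this choice. Let $\delta_\mu$ attain

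$$v(\mu)=\max_{\delta\in\Theta}\int G(\delta,P)\,d\mu(P).$$

This is the projection onto $\Theta$ of the Bayes rule for $\mu$, with distance measured by excess Bayes risk. Our estimator is

$$w_{\rm semi}=\big(1-\tfrac1n\big)\,\delta_\mu+\tfrac1n\,w_{\rm sup}. \tag{3}$$

The second term serves only to make the gain strict.

### 3.4 Optimization

For a nonzero finite measure $\pi$ on the positive distributions, let $M(\omega)=\int\Pr_P(\omega)\,d\pi$. Let $\bar P_\omega$ be the posterior mean of $P$. The Bayes rule for $\pi$ is $w_\pi(\omega)=w^*(\bar P_\omega)$, and its total gain is

$$\Delta(\pi)=\sum_{\omega=(s,u)}M(\omega)\operatorname{reg}\big(w_{\rm sup}(s),\bar P_\omega\big). \tag{4}$$

The following duality is the one behind the restricted Bayes rules of Hodges and Lehmann (1952).

**Lemma 1.** *For a nonzero finite measure $\mu$ on the positive distributions, $v(\mu)=\inf_{\pi'}\Delta(\mu+\pi')$. Here $\pi'$ ranges over the finitely supported nonnegative measures on positive distributions.*

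*Proof.* The function $\int G(\delta,P)\,d(\mu+\pi')$ is concave and continuous in $\delta$ on the compact convex set $W^\Omega$, and affine in $\pi'$ on a convex set. Under these conditions the maximum and infimum can be exchanged (Fan, 1953). The maximum over $\delta$ is $\Delta(\mu+\pi')$. The infimum over $\pi'$ is $\int G\,d\mu$ if $\delta$ is safe. Otherwise it is $-\infty$, since by continuity the gain is negative at some positive $P$. ∎

There is no bound on the mass of $\pi'$. The proof of the main result has to supply one.

## 4. Theoretical Analysis

We first state and prove the main result. We then turn to continuous features and to likelihood losses.

### 4.1 Guaranteed Improvement

Let $\mathcal P^\circ$ be the set of positive $P$ for which $w^*(P)$ is interior to $W$. This set is open and contains the uniform distribution. For $P\in\mathcal P^\circ$, define

$$H=\nabla^2L(w^*(P),P),\qquad g(x)=\nabla L\big(w^*(P),P(\cdot\mid x)\big),\qquad V(P)=\tfrac12\sum_jp_j\,g(x_j)^\top H^{-1}g(x_j).$$

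If $V(P)=0$, the $K$ numbers $\eta_j$ are smooth functions of the $d$ coordinates of $w^*(P)$. Since $K>d$, we have $V>0$ almost everywhere.

**Theorem 1.** *Let the features be discrete and suppose $\varphi$ is not a likelihood loss. Let $w_{\rm sup}$ be any consistent supervised learner, and let $m/(n+m)\to\gamma\in(0,1]$. Let $\mu$ be any probability measure with a continuous density on $\mathcal P^\circ$. Then $w_{\rm semi}$ is safe at every sample size. For all large $n$, its gain is strictly positive at every positive $P$. Moreover,*

$$\liminf_{n\to\infty}\ n\int G(w_{\rm semi},P)\,d\mu\ \ge\ \gamma\int V\,d\mu. \tag{5}$$

The quantity $\gamma V/n$ is the difference between the supervised and semi-supervised efficiency bounds for excess loss (Section 5). So the full first-order value of the unlabeled data can be collected on top of any consistent learner, with no loss under any distribution. An average is unavoidable in (5), because a consistent learner can have excess loss $o(1/n)$ at a particular $P$.

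The proof has two parts. Section 4.2 shows that a consistent supervised learner cannot be nearly Bayes on an open set of samples unless (1) holds. Section 4.3 uses this to control the measures in Lemma 1 and then computes the gain.

### 4.2 When a Consistent Learner Can Be Bayes

Let $\nu$ be a nonzero finite measure with compact support among the positive distributions. For a count vector $s$, let $\nu_s$ be the probability measure proportional to $\eta^s\nu$. Write $\bar P_s$, $\bar\eta_j(s)$ and $\operatorname{Var}_s$ for its means and variances. By (2), if $\nu=p^k\pi$, then $\nu_s$ is the posterior given labeled counts $s$ and pooled counts $k$. Below, $\nu$ may depend arbitrarily on $n$, and limits may be taken along any subsequence.

**Proposition 1.** *Let $w_{\rm sup}$ be consistent and let $O\subset\mathcal P^\circ$ be open and nonempty. If*

$$\max_{s:\ s/n\in O}\operatorname{reg}\big(w_{\rm sup}(s),\bar P_s\big)\to0,$$

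*then $\varphi$ is a likelihood loss.*

We need two inequalities and three lemmas. Let $e_j$ be the change in counts that flips one label at $x_j$ from $-1$ to $+1$, and put $F(s)=\log\int\eta^s\,d\nu$. Then

$$\operatorname{Var}_s(\eta_j)\le\bar\eta_j(s+e_j)-\bar\eta_j(s), \tag{6}$$

$$\operatorname{logit}\bar\eta_j(s)\le F(s+e_j)-F(s)\le\operatorname{logit}\bar\eta_j(s+e_j). \tag{7}$$

For (6), reweighting $\nu_s$ by $\eta_j$ raises the mean of $\eta_j$ by $\operatorname{Var}_s(\eta_j)/\bar\eta_j(s)$. Further reweighting by the increasing function $1/(1-\eta_j)$ cannot lower it. For (7), apply Jensen's inequality to $\eta_j/(1-\eta_j)$ under $\nu_s$ and to $(1-\eta_j)/\eta_j$ under $\nu_{s+e_j}$.

Put

$$\kappa(t)=-\varphi'(t)-\varphi'(-t),\qquad q(t)=-\varphi'(-t)/\kappa(t).$$

The function $q$ is the responsibility of Krijthe and Loog (2018): an object with score $t$ and soft label $q(t)$ contributes zero gradient. Let $U_j(a)$ be the distribution with feature $x_j$ and label $+1$ with probability $a$.

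For $Q\in\mathcal P^\circ$, write $t_j=x_j^\top w^*(Q)$. Call $Q$ *generic* if all the numbers $\varphi'(\pm t_j)$, $\kappa(t_j)$ and $x_i^\top H^{-1}x_j$ are nonzero.

**Lemma 2.** *The map $w^*$ is smooth and open on $\mathcal P^\circ$. The generic distributions form an open dense subset of $\mathcal P^\circ$.*

*Proof.* Smoothness follows from the implicit function theorem. The derivative of $w^*$ with respect to the mass at $(x_j,y)$ is $-y\varphi'(yt_j)H^{-1}x_j$. The numbers $\varphi'(t)$ and $\varphi'(-t)$ never vanish together, so these derivatives span $\mathbb R^d$. Since $w^*$ is invariant under rescaling, its restriction to $\mathcal P^\circ$ is a submersion and hence open.

Put $J(t)=\varphi'(t)\varphi''(-t)+\varphi'(-t)\varphi''(t)$. The analytic functions $\varphi'(\pm t)$, $\kappa(t)$ and $J(t)$ are nonzero at $0$, so their zeros are isolated. Hence, on an open dense set of $Q$, none of them vanishes at any $t_j$.

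At such a $Q$, write $H=\sum_j\lambda_jx_jx_j^\top$. Consider the linear map from the two masses $Q(x_j,\pm1)$ to the coefficient of $x_j$ in the gradient and the number $\lambda_j$. Its determinant is $J(t_j)\ne0$. We can therefore perturb the $\lambda_j$ freely while keeping $w^*$ fixed, and renormalize afterwards. By the Cauchy–Binet formula,

$$\det(H)\,x_i^\top H^{-1}x_j=\sum_{|I|=d-1}\det(x_i,x_I)\det(x_j,x_I)\prod_{r\in I}\lambda_r.$$

Our assumption on $\mathcal X$ says that this polynomial in $\lambda$ is nonzero for all $i,j$. An arbitrarily small perturbation thus makes $Q$ generic. Openness follows from continuity. ∎

The next lemma identifies the soft labels that a Bayes learner must believe. It allows $R$ to live on a larger feature space, which Section 4.4 will need.

**Lemma 3.** *Let $Q$ be generic, $0<\epsilon<1$ and $a\in[0,1]^K$. Let $R$ be a distribution with features in a compact set not containing $0$. Suppose that, for every $U$ in the convex hull of $R,U_1(a_1),\dots,U_K(a_K)$, the point*

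$$w_U=w^*\big((1-\epsilon)Q+\epsilon U\big)$$

*is interior to $W$ and minimizes $L(\cdot,R)$. Then $a_j=q(t_j)$ for all $j$.*

*Proof.* At $w_R$, the gradients for $R$ and for $(1-\epsilon)Q+\epsilon R$ both vanish. Hence $w_R=w^*(Q)$, which we denote by $w$. Let $S\ne\{0\}$ be the span of the support of the features of $R$. By strict convexity of $\varphi$, all minimizers of $L(\cdot,R)$ give the same scores on $S$. Thus $x^\top w_U=x^\top w$ for every $x\in S$ and every $U$ in the hull.

Write $\nabla L(w,U_j(a_j))=b_jx_j$. We must show $b_j=0$. Suppose $U$ is in the hull and $\nabla L(w,U)=0$, so that $w_U=w$. Differentiating along the segment from $U$ to $U_j(a_j)$ gives

$$b_j\,x^\top H_U^{-1}x_j=0\quad(x\in S),\qquad H_U=(1-\epsilon)H+\epsilon\nabla^2L(w,U). \tag{8}$$

First take $U=R$. The range of $\nabla^2L(w,R)$ is $S$, so $H_R^{-1}S=H^{-1}S$. Therefore $b_j\,x^\top H^{-1}x_j=0$ for all $x\in S$ and all $j$. Fix a nonzero $x\in S$ and choose $i$ with $x^\top H^{-1}x_i\ne0$. Then $b_i=0$, so (8) also applies to $U=U_i(a_i)$.

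If some $b_j\ne0$, we now have both $x^\top H^{-1}x_j=0$ and $x^\top(H+\lambda x_ix_i^\top)^{-1}x_j=0$ for some $\lambda>0$. The Sherman–Morrison formula gives $(x^\top H^{-1}x_i)(x_i^\top H^{-1}x_j)=0$. This contradicts the choice of $i$ and genericity. ∎

Posterior log-odds are, approximately, the gradient of $F$. The soft labels of Lemma 3 can have this form only under (1).

**Lemma 4.** *Let $C$ be a closed ball of generic distributions. Let $A$ be uniform on the count vectors of a given total $N\to\infty$ with $A/N\in C$. If*

$$\bar\eta_j(A)-q\big(x_j^\top w^*(A)\big)\to0\quad\text{in probability, for all }j, \tag{9}$$

*then $\varphi$ is a likelihood loss.*

*Proof.* By (9) and continuity, $q(t_j)\in[0,1]$ on $C$, and genericity excludes the endpoints. So $\Lambda_j(Q)=\operatorname{logit}q(t_j)$ is smooth on $C$.

Choose linearly independent $x_i,x_j$ and a small $h>0$. Restrict to the event that the square with corner $A/N$ and sides $he_i,he_j$ lies in $C$. The increments of $F/N$ around the corresponding lattice square, with $\lfloor hN\rfloor$ steps per side, sum to zero.

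Along a side in direction $e_j$, the function $\bar\eta_j$ is monotone by (6). By (7), the total increment on that side therefore lies between the lower and upper Riemann sums of $\operatorname{logit}\bar\eta_j$ on any fixed number of evenly spaced points. Each such point is a fixed translate of $A$ that stays in $NC$, so (9) applies to it. Let $N\to\infty$ and then refine the Riemann sums. Treating all four sides in this way shows that the circulation of $(\Lambda_i,\Lambda_j)$ around the square tends to zero in probability.

This circulation is a continuous function of the corner, and the law of $A/N$ tends to the uniform law on $C$. Hence the circulation vanishes for every such square in the interior of $C$. It follows that $\partial_{e_i}\Lambda_j=\partial_{e_j}\Lambda_i$.

Since $\partial_{e_i}w^*=\kappa(t_i)H^{-1}x_i$ and $x_i^\top H^{-1}x_j\ne0$, this equation reads

$$\frac{(\operatorname{logit}q)'(t_i)}{\kappa(t_i)}=\frac{(\operatorname{logit}q)'(t_j)}{\kappa(t_j)}.$$

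By Lemma 2, $(t_i,t_j)$ ranges over an open subset of the plane. So $(\operatorname{logit}q)'=\beta\kappa$ on an interval, for some constant $\beta$. Using $q\kappa=-\varphi'(-t)$ and $(1-q)\kappa=-\varphi'(t)$, we obtain

$$(\log q)'=-\beta\varphi'(t),\qquad(\log(1-q))'=\beta\varphi'(-t).$$

Thus $c_1e^{-\beta\varphi(t)}+c_2e^{-\beta\varphi(-t)}=1$ for some $c_1,c_2>0$. This holds on the interval, and by analyticity on $\mathbb R$.

If $\beta=0$, then $q$ is a constant and $q\varphi'(t)=(1-q)\varphi'(-t)$ for all $t$. Setting $t=0$ gives $q=1/2$, so $\varphi'$ is even, contradicting $\varphi''>0$. If $\beta<0$, the sum of the two exponentials is strictly convex and cannot be constant. Hence $\beta>0$. Differentiating at $t=0$ gives $c_1=c_2$, which is (1). ∎

*Proof of Proposition 1.* Choose a closed ball $C\subset O$ of generic distributions. Choose $\epsilon>0$ so that $(1-\epsilon)Q+\epsilon U\in O$ for all $Q\in C$ and $U\in\mathcal P$. Put $l=\lfloor\epsilon n\rfloor$, and let $A$ be as in Lemma 4 with $N=n-l$.

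The number of possible values of $A$ has order $n^{2K-1}$. They lie on $O(n^{2K-2})$ lines in direction $e_j$, along each of which (6) telescopes. Hence

$$\mathbb E\operatorname{Var}_A(\eta_j)=O(1/n). \tag{10}$$

We complete $A$ to a sample of size $n$. Fix a rational probability vector $\alpha$, and nonnegative integers $l_j$ with sum $l$ and $|l_j-\alpha_jl|\le1$. Draw $P$ from $\nu_A$. Add $l_j$ copies of each $x_j$, labeled $+1$ independently with probability $\eta_j$. Let $b$ be the added counts and put $s=A+b$. Given $A$ and $b$, the law of $P$ is $\nu_s$, so

$$\mathbb E[\bar P_s\mid A]=\bar P_A.$$

By (10), $s/n-Q_\alpha\to0$ in probability, where

$$Q_\alpha=(1-\epsilon)A/N+\epsilon\sum_j\alpha_jU_j\big(\bar\eta_j(A)\big).$$

Next we show that $w_{\rm sup}(s)$ is close to $w^*(s)$. If $P$ is uniform on $\mathcal P$, the counts of a sample from $P$ are uniform on all count vectors of total $n$. Consistency, strict convexity and dominated convergence therefore give $w_{\rm sup}-w^*\to0$ in probability at a uniformly chosen count vector.

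This conclusion transfers to $s$. Put $c_b=\prod_j\binom{l_j}{b(j,+)}$. The probability of moving from $s-b$ to $s$ is, by Jensen's inequality,

$$c_b\int\eta^b\,d\nu_{s-b}=\frac{c_b}{\int\eta^{-b}\,d\nu_s}\le c_b\int\eta^b\,d\nu_s.$$

The right side sums to one over $b$. So no value of $s$ is more probable than a value of $A$, and the law of $s$ is at most a constant times the uniform law. Consequently $w_{\rm sup}(s)-w^*(Q_\alpha)\to0$ in probability.

Regret is bounded, Lipschitz in its first argument and convex in its second. The hypothesis now gives

$$\operatorname{reg}\big(w^*(Q_\alpha),\bar P_A\big)\le\mathbb E\big[\operatorname{reg}(w^*(Q_\alpha),\bar P_s)\mid A\big]\to0\quad\text{in probability}. \tag{11}$$

Suppose (9) fails. A diagonal argument then selects values of $A$, along a subsequence, at which some difference in (9) stays away from zero, the variances $\operatorname{Var}_A(\eta_j)$ tend to zero, and the left side of (11) tends to zero for every rational $\alpha$. Pass to limits $A/N\to Q$, $\bar P_A\to R$ and $\bar\eta(A)\to a$.

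Because the variances vanish, $R$ is a mixture of the $U_j(a_j)$. By (11) and continuity in $\alpha$, the hypothesis of Lemma 3 holds. It gives $a_j=q(t_j)$ for all $j$, a contradiction. So (9) holds, and Lemma 4 completes the proof. ∎

### 4.3 The Size of the Gain

We need one more fact. The average posterior variance is $O(1/n)$ for every prior, however wrong it is. The proof is an integration by parts in the manner of Stein (1981).

**Lemma 5.** *Let $\mu$ have a $C^1$ density $f$ with compact support in $\mathcal P^\circ$. Let $\pi$ be any nonzero finite measure on the positive distributions. Let $\Gamma$ be the posterior covariance matrix of $P$ under $\pi$, given $n-1$ labeled and $m'$ unlabeled objects. Then*

$$\int\mathbb E_P\operatorname{tr}\Gamma\,d\mu\le\frac1n\int\|\nabla f\|.$$

*Proof.* Let $\Phi(P)$ be the expectation under $P$ of the posterior mean from $n$ labeled and $m'$ unlabeled objects. This is a polynomial map from $\mathcal P$ to itself. Observing a last labeled object $z$ changes the posterior mean $\bar P$ by column $z$ of $\Gamma$, divided by $\bar P(z)$. The analogous formula holds for an unlabeled object. Differentiating the law of each object in turn, in a direction $\zeta$ whose entries sum to zero, gives

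$$\partial_\zeta\Phi=n\,\mathbb E_P[\Gamma D]\,\zeta+m'\,\mathbb E_P[\Gamma'\Pi^\top D'\Pi]\,\zeta.$$

Here $D=\operatorname{diag}(1/\bar P(z))\succeq I$, and $\Pi$ maps $P$ to $p$. The matrix $\Gamma'$ is the posterior covariance with one unlabeled object omitted, and $D'$ is positive and diagonal.

The ranges of $\Gamma$ and $\Gamma'$ lie in the tangent space of $\mathcal P$. So the divergence of $\Phi$ on $\mathcal P$ is the full trace of the displayed matrix. A product of two positive semidefinite matrices has nonnegative trace, and hence $\operatorname{div}\Phi\ge n\,\mathbb E_P\operatorname{tr}\Gamma$. Finally,

$$\int f\operatorname{div}\Phi=-\int\nabla f\cdot\Phi\le\int\|\nabla f\|.\qquad∎$$

*Proof of Theorem 1.* Safety follows from convexity of $\Theta$. It suffices to prove

$$\liminf n\,v(\mu)\ge\gamma\int V\,d\mu.$$

Indeed, concavity of the gain then gives (5). Also $\delta_\mu\ne w_{\rm sup}$ for large $n$, so strict convexity of $L(\cdot,P)$ makes the gain of (3) positive at every positive $P$.

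Safe rules have nonnegative gain, so $v(\mu)$ is monotone in $\mu$. It is also homogeneous in $\mu$, and monotone in $m$ because unlabeled objects can be ignored. Approximating from below, we may assume that $\gamma<1$ and that $\mu$ has a $C^1$ probability density $f$ with compact support in $\mathcal P^\circ$.

By Lemma 1, we must bound $n\Delta(\pi)$ from below for an arbitrary sequence $\pi=\mu+\pi'$. Pass to a subsequence attaining the lower limit, which we may assume finite. Unless indicated otherwise, $P$ is drawn from $\mu$ and the data from $P$, while posteriors are computed under $\pi$.

*Step 1: no data have exponentially large weight.* We claim that, for compact $C_1\subset\mathcal P^\circ$ and $c>0$,

$$\max\{M(s,u):\ s/n\in C_1,\ \min_ju_j\ge cn\}\le e^{o(n)}. \tag{12}$$

Otherwise $M(s_0,u_0)\ge e^{\tau n}$ for some $\tau>0$ and some such data, along a subsequence. Let $k$ be their pooled counts and put $\nu=p^k\pi$.

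Consider data $(s,u)$ with the same pooled counts and $\|s-s_0\|\le\rho n$. For small $\rho$, all their counts have order $n$, so $c(s,u)\ge e^{-O(\rho)n}c(s_0,u_0)$. The function $F$ is convex, so $F(s)\ge F(s_0)$ on the half-space $\nabla F(s_0)\cdot(s-s_0)\ge0$. Thus, for a small fixed $\rho$, we have $M(s,u)\ge e^{\tau n/2}$ whenever $s/n$ lies in a certain half-ball of radius $\rho$.

Along a further subsequence, these half-balls contain a fixed open set $O\subset\mathcal P^\circ$. By (4), the regret on $O$ is at most $\Delta(\pi)e^{-\tau n/2}\to0$. Proposition 1 then says that $\varphi$ is a likelihood loss, contrary to assumption.

*Step 2: the posterior concentrates at the truth.* Call $(P,\omega)$ *typical* if $P\in\operatorname{supp}\mu$, the vectors $s/n$ and $u/m$ are entrywise within $n^{-1/4}$ of $P$ and $p$, and $M(\omega)\ge e^{-\sqrt n}$. Since $\pi\ge\mu$, the last condition fails with probability at most $|\Omega|e^{-\sqrt n}$. With Hoeffding's inequality, this shows that atypical pairs have probability $o(1/n)$.

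Fix $r>0$, a typical pair, and a positive $P'$ with $\|P'-P\|_\infty\ge r$. There are labeled objects $z,z'$ with

$$P'(z)/P'(z')\ge(1+r)P(z)/P(z').$$

Moving $t=\lfloor\rho n\rfloor$ labeled counts from $z'$ to $z$ multiplies $\Pr_{P'}(\omega)$ by at least

$$\left(\frac{s(z')-t}{s(z)+t}\cdot\frac{P'(z)}{P'(z')}\right)^t\ge(1+r/2)^t,$$

for small fixed $\rho$ and large $n$. There are at most $4K^2$ such shifted data sets, and (12) applies to each. The posterior probability of $\|P'-P\|_\infty\ge r$ is therefore at most $4K^2(1+r/2)^{-t}e^{o(n)+\sqrt n}$. Hence there is a sequence $r_n\to0$ such that

$$\int\|P'-P\|\,d\pi(P'\mid\omega)\le r_n\quad\text{for all typical }(P,\omega). \tag{13}$$

*Step 3: reduction to two covariances.* Put $\gamma_n=m/(n+m)$, and let $X_1,\dots,X_n$ be the labeled features and $X_{n+1},\dots,X_{n+m}$ the unlabeled ones. Define

$$\xi=\gamma_n\Big(\frac1m\sum_{i>n}g(X_i)-\frac1n\sum_{i\le n}g(X_i)\Big).$$

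Given $P$, the vector $g(X)$ has mean zero. Therefore $n\,\mathbb E_P[\xi^\top H^{-1}\xi]=2\gamma_nV(P)$, and $\sqrt n\,\xi$ has bounded fourth moments.

Optimality of $w_\pi$ over $W$ implies that each regret in (4) is at least the Bregman divergence

$$L(w_{\rm sup},\bar P_\omega)-L(w_\pi,\bar P_\omega)-\nabla L(w_\pi,\bar P_\omega)^\top(w_{\rm sup}-w_\pi).$$

This expression is nonnegative and linear in the distribution. We can thus replace $\bar P_\omega$ by $P$ under the integral, and then replace $\pi$ by the smaller measure $\mu$. Taylor's formula gives

$$\Delta(\pi)\ge\tfrac12\mathbb E\big[(w_{\rm sup}-w_\pi)^\top\tilde H(w_{\rm sup}-w_\pi)\big]\ge\mathbb E\big[\xi^\top(w_{\rm sup}-w_\pi)\big]-\tfrac12\mathbb E\big[\xi^\top\tilde H^{-1}\xi\big].$$

Here $\tilde H$ is an average of $\nabla^2L(\cdot,P)$ between the two estimates, and its inverse is uniformly bounded. Both estimates tend to $w^*(P)$ in probability, by consistency and by (13). Hence

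$$n\Delta(\pi)\ge n\,\mathbb E[\xi^\top w_{\rm sup}]-n\,\mathbb E[\xi^\top w_\pi]-\gamma\int V\,d\mu-o(1). \tag{14}$$

*Step 4: the supervised learner is correlated with $\xi$.* For $i=1,\dots,d$, let $\zeta_i(P)$ be the tangent vector with entries $P(x,y)g_i(x)$. Differentiating the likelihood of the labeled sample gives

$$n\,\mathbb E_P[\xi^\top w_{\rm sup}]=-\gamma_n\sum_i\partial_{\zeta_i}\mathbb E_P[w_{{\rm sup},i}].$$

Integrate by parts against $f$, use the bounded convergence $\mathbb E_Pw_{\rm sup}\to w^*(P)$, and integrate by parts back. Since $\partial_{\zeta_i}w^*=-H^{-1}\sum_jp_j\,g_i(x_j)\,g(x_j)$, we obtain

$$n\,\mathbb E[\xi^\top w_{\rm sup}]\to-\gamma\int\sum_i\partial_{\zeta_i}w_i^*\,d\mu=2\gamma\int V\,d\mu. \tag{15}$$

*Step 5: the Bayes rule is not.* Erase the label $Y_1$. Let $\bar P_0$ and $\Gamma$ be the posterior mean and covariance given the remaining data. These are symmetric in $X_1$ and $X_{n+1}$, so exchangeability gives

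$$\mathbb E[\xi^\top w_\pi]=\gamma_n\,\mathbb E\Big[\big(g(X_{n+1})-g(X_1)\big)^\top\big(w_\pi-w^*(\bar P_0)\big)\Big]. \tag{16}$$

Suppose $X_1=x_j$. Let $\bar\eta$ be the posterior mean of $\eta_j$ with $Y_1$ erased, and let $\bar P_\pm$ be the posterior means when $Y_1=\pm1$. Then

$$\bar P_0=\bar\eta\bar P_++(1-\bar\eta)\bar P_-,\qquad \chi:=\bar P_+-\bar P_-=\frac{\operatorname{Cov}(P',\eta_j(P'))}{\bar\eta(1-\bar\eta)},$$

where $P'$ follows the posterior with $Y_1$ erased.

On $\operatorname{supp}\mu$, both labels have probability bounded away from zero. So, outside an event of probability $o(1/n)$, both values of $Y_1$ give typical data. We work on this event. If $Q(x_j)$ is bounded away from zero, then $|\eta_j(P')-\eta_j(Q)|=O(\|P'-Q\|)$ for all positive $P'$. Taking $Q=P$ and using (13) gives $|\bar\eta-\eta_j|=O(r_n)$, and (13) also gives $\|\chi\|\le2r_n$. Taking $Q=\bar P_0$ gives $\|\chi\|=O(\operatorname{tr}\Gamma)$.

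Now average over the true law of $Y_1$. A Taylor expansion of $w^*$ at $\bar P_0$ yields

$$\big\|\eta_jw^*(\bar P_+)+(1-\eta_j)w^*(\bar P_-)-w^*(\bar P_0)\big\|=O\big(|\eta_j-\bar\eta|\,\|\chi\|+\|\chi\|^2\big)=O(r_n\operatorname{tr}\Gamma).$$

By Lemma 5 with $m'=m+1$, the expectation in (16) is $O(r_n/n)+o(1/n)=o(1/n)$. Substituting this and (15) in (14) gives $\liminf n\Delta(\pi)\ge\gamma\int V\,d\mu$. ∎

### 4.4 Continuous Features

**Theorem 2.** *Let the features be continuous and suppose $\varphi$ is not a likelihood loss. Let $w_{\rm sup}$ be uniformly consistent, and let $m/n\to\infty$. For all large $n$ there is a safe semi-supervised learner whose gain is strictly positive at every $P$ with full support on $\mathcal X\times\{\pm1\}$.*

*Proof.* Fix $K=d+1$ points of $\mathcal X$ in general position, and a closed ball $C$ of generic distributions on them. Choose $\epsilon,\rho>0$ so that, for all distributions $Q$ within total variation $3\epsilon$ of $C$, the loss $L(\cdot,Q)$ is uniformly strongly convex on $W$ and $w^*(Q)$ is at least $2\rho$ from its boundary.

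*Discretization.* Extend the $K$ points to a $\tau_n$-net $x_1,\dots,x_{K_n}$ of $\mathcal X$, and partition $\mathcal X$ into the Voronoi cells of the net. Let $\tau_n\to0$ so slowly that, for large $n$,

$$K_n\le\min(n^{1/4},m/n),\qquad\sup_P\Pr\nolimits_P\big(\operatorname{reg}(w_{\rm sup},P)>\tau_n\big)\le\tau_n(n+1)^{-2K_n}.$$

The symbols $s,k,p,\eta$ now refer to cells, and count vectors are regarded as measures on the net. A *class* is a cell together with a label. Let $\mathcal S$ consist of the labeled count vectors with all entries positive and $s/n$ within total variation $3\epsilon$ of $C$.

Let $s\in\mathcal S$, and let $P$ charge every class. Let $P^{(s)}$ have class probabilities $s/n$ and the same laws within classes as $P$. Given the counts $s$, the sample has the same law under $P$ and under $P^{(s)}$. Under $P^{(s)}$, these counts have probability at least $(n+1)^{-2K_n}$ (Cover and Thomas, 2006, Theorem 11.1.4). Also $L(\cdot,P^{(s)})$ and $L(\cdot,s/n)$ differ by $O(\tau_n)$. Hence, uniformly in such $P$ and $s$,

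$$\|w_{\rm sup}-w^*(s)\|=O(\sqrt{\tau_n})\quad\text{with conditional probability at least }1-\tau_n. \tag{17}$$

*Corrections.* Fix pooled counts $k$ with total $n+m$ and at least $n$ objects in every cell. For vectors $h=(h_s)_{s\in\mathcal S}$ of norm at most $\rho$, define a learner $\delta_h$ as follows. It returns $w_{\rm sup}+h_s$ if the pooled counts equal $k$, the labeled counts are $s\in\mathcal S$, and $w_{\rm sup}$ is at least $\rho$ from the boundary of $W$. Otherwise it returns $w_{\rm sup}$.

If $\delta_h$ is safe for some $h\ne0$, then $\delta_{h/2}$ is safe. By (17) and strict convexity, its gain is positive at every $P$ of full support. Suppose therefore that, for infinitely many $n$, only $h=0$ is safe.

Fix $P_0$ of full support. Apply the minimax argument of Lemma 1 to $h$, with $\mu$ the unit mass at $P_0$. It gives a finitely supported $\pi\ge\mu$ with

$$\max_h\int G(\delta_h,P)\,d\pi\le\tau_n\min_{s\in\mathcal S}\Pr\nolimits_{P_0}(s,k).$$

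Distributions that miss a class have zero gain, so we remove them from $\pi$. Put $\nu=p^k\pi$. Since each $h_s$ can be varied separately, its posterior expected gain is at most $\tau_n$. By (17), $w^*(s)$ then minimizes $L(\cdot,\bar P_s)$ up to $o(1)$ on the ball of radius $\rho$ around it. Convexity gives

$$\max_{s\in\mathcal S}\operatorname{reg}\big(w^*(s),\bar P_s\big)\to0. \tag{18}$$

*Contradiction.* Put $l=\lfloor\epsilon n\rfloor$ and form a random count vector $A=A'+A''$ of total $n-l$. The part $A''$ has $\lfloor\sqrt n\rfloor$ objects in each cell $j>K$. Its numbers of positive labels are independent and uniform on $\{1,\dots,\lfloor\sqrt n\rfloor-1\}$. Independently, $A'$ is uniform on the count vectors on the first $K$ cells that have the remaining total and normalization in $C$. Telescoping (6) in each cell gives

$$\mathbb E\sum_{j\le K_n}\operatorname{Var}_A(\eta_j)=O(n^{-1/4}). \tag{19}$$

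For any probability vector $\alpha$ on the cells, complete $A$ and define $Q_\alpha$ as in the proof of Proposition 1. Every completion $s$ lies in $\mathcal S$. Uniformly in $\alpha$,

$$\mathbb E\big[\|s/n-Q_\alpha\|_1\mid A\big]=O\Big(\max_j\sqrt{\operatorname{Var}_A(\eta_j)}+\sqrt{K_n/n}\Big).$$

Together with (18) and (19), this proves (11) uniformly in $\alpha$. In particular, $\alpha$ may depend on $A$.

Let $\bar p$ be the cell probabilities of $\bar P_A$. By Cauchy–Schwarz,

$$\sum_j|\operatorname{Cov}_A(p_j,\eta_j)|\le\Big(\sum_j\operatorname{Var}_A(\eta_j)\Big)^{1/2}.$$

So the Wasserstein distance between $\sum_j\bar p_jU_j(\bar\eta_j(A))$ and $\bar P_A$ tends to zero in probability.

Take $\alpha$ to be any mixture of $\bar p$ and the first $K$ unit vectors. If (9) failed for $A'$ and $\bar\eta_j(A)$, $j\le K$, we could select values of $A$ and pass to limits as in Proposition 1, now with $\bar P_A\to R$ weakly. The limit of (11) would be exactly the hypothesis of Lemma 3, giving the same contradiction. Hence

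$$\bar\eta_j(A)-q\big(x_j^\top w^*(A')\big)\to0\quad\text{in probability, for }j\le K.$$

By Fubini's theorem, this remains true for a suitable deterministic sequence $A''$. Absorb $\eta^{A''}$ into $\nu$. Lemma 4 involves only the image of $\nu$ under $(\eta_1,\dots,\eta_K)$, so it applies to $A'$. It shows that $\varphi$ is a likelihood loss, a contradiction. ∎

### 4.5 Likelihood Losses

The converse builds on the observation of Seeger (2001). What has to be added is that a Bayes rule for one feature distribution remains consistent under all distributions.

**Theorem 3.** *Let $\varphi$ be a likelihood loss. There is a uniformly consistent supervised learner such that, for all $n$ and $m$, every safe semi-supervised learner equals it almost surely. This holds under every $P$ for discrete features, and under every $P$ whose features have a density for continuous features.*

*Proof.* Normalize $\sigma(t)\propto e^{-\beta\varphi(t)}$ so that $\sigma(t)+\sigma(-t)=1$. For $\theta\in W$, let $P_\theta$ have uniform features and $P_\theta(y\mid x)=\sigma(yx^\top\theta)$. Gibbs' inequality gives $w^*(P_\theta)=\theta$. Give $\theta$ the prior density proportional to $n^{-\|\theta\|^2}$ on $W$. Let $\bar P$ be the posterior mean of $P_\theta$, and put $w_{\rm sup}=w^*(\bar P)$.

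The unlabeled objects are independent of $\theta$, so $w_{\rm sup}$ is the unique Bayes rule even among semi-supervised learners. A safe learner has no larger Bayes risk. It therefore equals $w_{\rm sup}$ almost surely under the prior predictive law, which dominates the laws named in the theorem.

It remains to prove uniform consistency. Let $Q$ be the empirical distribution of the labeled sample. The posterior density on $W$ is proportional to

$$\exp\big(-\beta nL(\theta,Q)-\|\theta\|^2\log n\big).$$

Compare it with its values within distance $1/n$ of an empirical minimizer. The posterior probability of $\operatorname{reg}(\theta,Q)>\epsilon$ is then at most $n^{O(1)}e^{-\beta n\epsilon}$. By Jensen's inequality, the posterior mean $\bar\theta$ satisfies $\operatorname{reg}(\bar\theta,Q)\to0$ uniformly over samples.

A density $e^{-\psi}$ on a convex set with $\nabla^2\psi\succeq\lambda I$ has covariance at most $I/\lambda$ (Brascamp and Lieb, 1976). Here we can take $\lambda=2\log n$. Hence $\bar P-P_{\bar\theta}\to0$ in total variation, and so $w_{\rm sup}-\bar\theta\to0$, both uniformly over samples. Thus $\operatorname{reg}(w_{\rm sup},Q)\to0$ uniformly, which implies uniform consistency. ∎

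## 5. Relation to Other Methods

Xu et al. (2025, Theorem 4.1) show that unlabeled data lower the efficiency bound by $\gamma$ times the covariance of the conditional mean of the influence function. Here that conditional mean is $-H^{-1}g(x)$, and the corresponding reduction in excess loss is $\gamma V/n$. The empirical risk minimizer attains the supervised bound. By the van Trees inequality (Gill and Levit, 1995), no learner gains asymptotically more than $\gamma\int V\,d\mu/n$ over it for smooth, compactly supported $\mu$. The constant in (5) is thus optimal.

The gain cannot be attributed to a poor baseline. For example, add one to every labeled count and minimize the resulting loss. This is the unique supervised Bayes rule for the uniform prior on $\mathcal P$, so no supervised learner safely improves it. Theorem 1 applies to it all the same. The phenomenon is related to the ancillarity paradox of Brown (1990), in which knowledge of the covariate distribution makes a least squares estimator inadmissible.

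Lemma 4 follows the classical idea that Bayes rules must arise from a gradient (Brown, 1971). The completion of a sample by labels drawn from the posterior is the predictive resampling of Fong et al. (2023). Here the unlabeled pool lets us choose *where* those labels are drawn. That freedom is what forces the posterior to agree with $q$.

## 6. Discussion

### 6.1 Surrogate Loss

The logistic and probit losses satisfy (1) by construction. The quadratic loss does not, because the sum in (1) tends to zero as $t\to\infty$. The same holds for every loss that eventually increases. For the exponential loss, comparing $t=0$ with $t\to\infty$ forces $\beta=\log2$, while the second derivative at zero forces $\beta=1$. So it is not a likelihood loss either.

For guarantees over all labelings of a given data set, Krijthe and Loog (2018) found that monotonicity of the loss is decisive and that a probabilistic interpretation is not. For expected test loss against all consistent learners, the roles are reversed. The exponential and logistic losses are both decreasing, yet they fall on opposite sides of the characterization.

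Our results do not cover the hinge loss or the error rate. Theorem 3 exhibits one learner that cannot be improved, and makes no claim about other learners for the same loss.

### 6.2 Conservatism

For discrete features, Theorem 1 shows that exact safety costs nothing in average first-order gain when (1) fails. When (1) holds, Theorem 3 shows that it can cost the whole gain.

Three limitations remain. The sample size at which strict improvement begins depends on the baseline, as it must, since consistency says nothing about any fixed $n$. The projection is a convex program whose dimension grows rapidly with $K$, and we do not claim that it is practical. Finally, Theorem 2 gives no lower bound on the size of the gain.

## 7. Conclusion

For strictly convex analytic margin losses, unlabeled data safely improve every consistent supervised linear classifier exactly when the loss is not a likelihood, with consistency understood uniformly for continuous features. No assumption linking features to labels is needed. For discrete features, a projection in the space of learning rules obtains the full first-order value of the unlabeled data. Whether a gain of that size is possible against every uniformly consistent learner with continuous features remains open.
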